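\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Estimating Treatment Effects under Group-Specific Manipulation\\ in the Regression Discontinuity Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density tests are the standard check for manipulation in the regression discontinuity design (RDD). They can pass when different groups sort in opposite directions, and they offer no estimate when they reject. This paper studies data that come in $N$ groups of size $T$. Each group has its own regression function and its own density of the running variable, which may jump at the cut-off in either direction. We characterize the minimax risk for the average treatment effect at the cut-off for all $N$ and $T$. With smoothness $s$ on each side of the cut-off, and up to constant factors, the risk is $e^{-\Theta(T)}$ when $T\le\log N$ and $(NT)^{-s/(2s+1)}\exp\{\Theta((\log N)^{s+1}/T^s)\}$ when $T\ge \log N$. The rate available without manipulation is therefore recovered if and only if $T\gtrsim(\log N)^{1+1/s}$, whereas guarantees that condition on the running variables need $T\gtrsim N^{1/(2s)}$. Beyond this threshold our estimator is asymptotically normal, and it is no less precise than the usual estimator when there is no manipulation. With only two observations per group, the absence of manipulation in every group is testable, and an overlap-weighted effect can be estimated at the usual rate times a logarithmic factor that we determine exactly.
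\end{abstract}

\noindent KEYWORDS: Regression discontinuity design, manipulation, fixed effects, minimax risk, $U$-statistics.

\noindent JEL classification codes: C12, C14, C21, C23.

\section{Introduction}

The regression discontinuity design (RDD) compares units on the two sides of a cut-off in a running variable. The comparison is causal if mean potential outcomes are continuous at the cut-off \citep{htv}. \citet{lee} derives this continuity from the requirement that the running variable have a continuous density for \emph{every} latent type. Following \citet{mccrary}, researchers check one consequence of that requirement: continuity of the density in the pooled population. \citet{bc} do so with a sign test that needs very little smoothness; see also \citet{cjm} and \citet{firmin}.

What researchers want to know is the treatment effect, and the test leaves that question open whatever its outcome. As \citet[Remark 2.2]{bc} stress, a continuous pooled density is not enough for identification, because some types may sort upwards and others downwards. This is the concern that \citet{cs} raise about close elections, where each party may have an edge in the seats it holds. If the test rejects, the leading remedy delivers only bounds, and assumes that manipulation has one direction \citep{grr,is}.

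This paper asks how much can be recovered when each type is observed more than once. The sample consists of $N$ groups, such as graders, offices or families, with $T$ units in each. Groups may manipulate by different amounts and in different directions, in a way that is arbitrarily related to their outcomes. We maintain that mean potential outcomes are continuous within a group and that each group has positive density on both sides of the cut-off. Our main result, Theorem \ref{thm:main}, shows that the minimax risk for the average treatment effect (ATE) at the cut-off is of order
\begin{equation}\label{eq:intro}
e^{-\Theta(T)}\ \text{ if } T\le \log N~,\qquad
(NT)^{-\frac{s}{2s+1}}\exp\Big\{\Theta\Big(\frac{(\log N)^{s+1}}{T^s}\Big)\Big\}\ \text{ if } T\ge\log N~,
\end{equation}
where $s$ measures smoothness on each side of the cut-off. The factor $(NT)^{-s/(2s+1)}$ is the usual rate in a design with no manipulation, so the exponential factor is the price of manipulation. It is bounded exactly when $T\gtrsim(\log N)^{1+1/s}$. Under one-sided Lipschitz conditions like the one in \citet{bc}, the threshold is $(\log N)^2$.

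At this threshold almost no group has even one observation within the usual bandwidth, so an RDD estimator cannot be run group by group at that bandwidth. Our construction starts instead from the fact that the limit theory of \citet{bc} also holds under their alternative hypothesis. Near the cut-off, treatment in a group behaves like a coin flip whose probability is determined by the two one-sided limits of the density. Rather than test whether this probability is one half, we weight by its inverse. We expand the inverse in a power series and estimate each product of one-sided limits from distinct members of the group. The key point is that those members need not all be close to the cut-off. Smoothing errors multiply across members, so only the \emph{product} of their distances to the cut-off has to be small.

Three further results complement \eqref{eq:intro}. First, beyond the threshold our estimator is asymptotically equivalent to an infeasible one that knows the relevant limits in every group, which gives normal confidence intervals (Theorem \ref{thm:clt}). Second, for any fixed $T\ge2$, an overlap-weighted effect has minimax rate $N^{-s/(2s+1)}(\log N)^{(s+1)/(2s+1)}$ (Theorem \ref{thm:pairs}). Third, a sign test on pairs is rate optimal for the hypothesis that no group manipulates, which in our model is sufficient for the usual RDD to be valid (Theorem \ref{thm:test}).

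The closest work in the RDD literature is \citet{fh}. They identify the same parameter when the distribution of covariates jumps at the cut-off, and estimate it by smoothing across covariate values. Here the covariate is a label with $N$ unrelated values, so such smoothing is not available. \citet{nor} study inference for the usual RDD parameter with clustered data. Outside the RDD, \citet{lw} and \citet{zbhk} study treatment effects with many small cells, and \citet{bdpw} remove incidental parameter bias beyond any fixed order. Approximating an inverse propensity score by a polynomial in the treatments of other members of the cell is an idea of \citet{lw}, and the first regime in \eqref{eq:intro} reflects the same approximation. In those papers every observation in a cell is informative about the parameters of the cell. In ours the parameters are boundary values of unknown functions, and this produces the second regime.

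Several of our tools have antecedents. Truncating a product expansion by total resolution goes back to \citet{smolyak}, and \citet{rltv} use such truncation in higher-order $U$-statistics. The lower bound compares two priors with nearly equal moments, as in \citet{lns}. To our knowledge the rates in \eqref{eq:intro}, the threshold they imply, and the priors that establish it are new.

Section \ref{sec:setup} describes the model and Section \ref{sec:est} the estimator. Section \ref{sec:results} states the formal results and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Setup and notation}\label{sec:setup}

Unit $t\in\{1,\dots,T\}$ of group $i\in\{1,\dots,N\}$ has running variable $Z_{it}$ and potential outcomes $Y_{it}(0)$ and $Y_{it}(1)$. The unit is treated when $Z_{it}\ge0$, and we observe $X_{it}\equiv(Z_{it},Y_{it})$ with $Y_{it}\equiv Y_{it}(I\{Z_{it}\ge0\})$. The $n\equiv NT$ units are independent, and they are identically distributed within each group. Let $P_i$ be the distribution of $X_{it}$. No relation among $P_1,\dots,P_N$ is assumed.

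Let $f_i$ be the density of $Z_{it}$ and let $m_i(z)\equiv E[Y_{it}|Z_{it}=z]$. Write $f_i^\pm$ and $m_i^\pm$ for their one-sided limits at zero, and put
\begin{equation*}
w_i\equiv f_i^++f_i^-~,\qquad \pi_i\equiv f_i^+/w_i~,\qquad \tau_i\equiv m_i^+-m_i^-~.
\end{equation*}
Thus $\pi_i$ is the success probability in \citet[Theorem 4.1]{bc}, computed within group $i$. We say that group $i$ manipulates if $\pi_i\neq\frac12$. The parameter of interest is
\begin{equation*}
\tau\equiv\frac{\sum_{i}w_i\tau_i}{\sum_{i}w_i}~.
\end{equation*}
Its causal meaning comes from the condition that
\begin{equation}\label{eq:ident}
E[Y_{it}(a)|Z_{it}=z]\ \text{ is continuous at } z=0\ \text{ for each } i \text{ and } a\in\{0,1\}~.
\end{equation}
Under \eqref{eq:ident}, $\tau$ is the limit as $r\downarrow0$ of the mean of $Y(1)-Y(0)$ among units of the pooled population with $|Z|\le r$. That is, $\tau$ is the ATE at the cut-off.

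\begin{remark}
The usual RDD estimand is $\sum_if_i^+m_i^+/\sum_if_i^+-\sum_if_i^-m_i^-/\sum_if_i^-$, which equals $\tau$ if no group manipulates. Now let half of the groups have density $\frac34$ on $[0,1]$, density $\frac14$ on $[-1,0)$, and $Y(0)=Y(1)=1$. Let the other half have the reflected density and $Y(0)=Y(1)=-1$. The pooled density is uniform and $\tau=0$, but the usual estimand equals one.
\end{remark}

\begin{remark}
Condition \eqref{eq:ident} allows any selection on what members of a group have in common. It rules out discontinuous selection on potential outcomes within a group. The latter remains untestable, and our results do not address it.
\end{remark}

\section{Estimation via products of local kernels}\label{sec:est}

Let $s>0$ be the degree of smoothness, and let $\kappa>0$ be such that $\kappa\le f_i\le1/\kappa$ on $[-1,1]$. The estimator is based on the identity
\begin{equation}\label{eq:series}
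w_im_i^\pm=\kappa\sum_{k\ge0}w_i\cdot(f_i^\pm m_i^\pm)\cdot(1-\kappa f_i^\pm)^k~,
\end{equation}
in which every factor is a limit of expectations of functions of one observation.

Fix a bounded function $K$ that vanishes outside $[0,1]$, with $\int K=1$ and $\int x^jK(x)dx=0$ for all integers $1\le j<s$. On $[0,1]$ one may take $K=1$ if $s\le1$ and $K(x)=4-6x$ if $s\le2$. Let $K_v(z)\equiv K(|z|/v)/v$. The tuning parameters are a window $b\in(0,1]$ and non-negative integers $L$ and $q$ with $q+2\le T$. They determine the bandwidth $h\equiv b2^{-L}$. Define
\begin{equation*}
D_0\equiv K_b~,\qquad D_l\equiv K_{b2^{-l}}-K_{b2^{1-l}}\ \text{ for } l\ge1~,
\end{equation*}
so that $D_0+\dots+D_L=K_h$. With $I^+\equiv I\{z\ge0\}$ and $I^-\equiv I\{z<0\}$, define the following sequences of functions of $x=(z,y)$:
\begin{equation*}
W_l\equiv D_l(z)~,\quad F_l^\pm\equiv I^\pm D_l(z)~,\quad G_l^\pm\equiv yI^\pm D_l(z)~,\quad H_l^\pm\equiv I\{l=0\}-\kappa F_l^\pm~.
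\end{equation*}
Summed over all $l\ge0$, their expectations under $P_i$ are $w_i$, $f_i^\pm$, $f_i^\pm m_i^\pm$ and $1-\kappa f_i^\pm$, respectively. For any $k\le T$ sequences $\xi^1,\dots,\xi^k$, let
\begin{equation}\label{eq:U}
U_i(\xi^1,\dots,\xi^k)\equiv\frac{(T-k)!}{T!}\sum_{t_1,\dots,t_k\text{ distinct}}\ \sum_{l_1+\dots+l_k\le L}\ \prod_{j=1}^k\xi^j_{l_j}(X_{it_j})~.
\end{equation}
The restriction on $l_1+\dots+l_k$ is essential. Requiring only $\max_jl_j\le L$ would give the product kernel $\prod_jK_h(Z_{it_j})$, whose second moment is of order $h^{-k}$.

The estimator is computed in three steps.
\begin{itemize}
\item[\bf Step 1.] For each group and each side of the cut-off, estimate \eqref{eq:series} by
\begin{equation*}
\hat\theta_i^\pm\equiv\kappa\sum_{k=0}^qU_i(W,G^\pm,\underbrace{H^\pm,\dots,H^\pm}_{k\text{ times}})~.
\end{equation*}
\item[\bf Step 2.] Set $\hat\theta_i\equiv\hat\theta_i^+-\hat\theta_i^-$ and $\hat w_i\equiv T^{-1}\sum_tK_h(Z_{it})$.
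\item[\bf Step 3.] Report the estimate and the standard error
\begin{equation*}
\hat\tau\equiv\frac{\sum_i\hat\theta_i}{\max\{\sum_i\hat w_i,\kappa N\}}~,\qquad
\hat\sigma\equiv\frac{\big(\sum_i(\hat\theta_i-\hat\tau\hat w_i)^2\big)^{1/2}}{\max\{\sum_i\hat w_i,\kappa N\}}~.
\end{equation*}
\end{itemize}
Appendix \ref{app:comp} shows how to carry out Step 1 without enumerating tuples.

\subsection{Rule for the tuning parameters}

When $T$ exceeds a large multiple of $\log n$, the upper bound in \eqref{eq:intro} is attained by
\begin{equation}\label{eq:rule}
q=\lceil\kappa^{-2}\log n\rceil~,\quad b=\max\Big\{\frac{B'\log n}{T},\,n^{-\frac1{2s+1}}\Big\}~,\quad L=\big\lceil\log_2\big(bn^{\frac1{2s+1}}\big)\big\rceil~,
\end{equation}
where $B'$ is a large constant. The bandwidth $h$ then has the usual order $n^{-1/(2s+1)}$.

This rule explains the threshold. The variance of $\hat\tau$ has the usual order $1/(nh)$ provided that the window holds about $\log n$ members of each group, that is, $Tb\gtrsim\log n$. The bias is at most of order $h^s\exp(CLb^s)$, with $L\lesssim\log n$. Both have their usual order if $(\log n)/T\lesssim b\lesssim(\log n)^{-1/s}$, and such a window exists when $T\gtrsim(\log n)^{1+1/s}$. The lower bound below shows that no estimator avoids this trade-off.

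\section{Asymptotic framework and formal results}\label{sec:results}

We first give bounds that hold for all $N$ and $T$. We then consider two frameworks with $N\to\infty$, one where $T$ grows and one where $T$ is fixed. Throughout, $s>0$, $M\ge1$ and $\kappa\in(0,\frac14]$ are fixed, and $\beta\equiv s/(2s+1)$.

\begin{assumption}\label{ass}
Each $P_i$ belongs to the class $\mathbf P$ of distributions of $(Z,Y)$ such that:
\begin{enumerate}[(i)]
\item On $[-1,1]$, $Z$ has a density $f$ with $\kappa\le f\le1/\kappa$.
\item Let $m(z)=E[Y|Z=z]$. Each of the four functions $x\mapsto f(\pm x)$ and $x\mapsto m(\pm x)$ differs by at most $Mx^s$ on $(0,1]$ from some polynomial of degree less than $s$ with coefficients in $[-M,M]$.
\item $E[Y^4|Z=z]\le1$ for $z\in[-1,1]$.
\end{enumerate}
\end{assumption}

Part (i) is an overlap condition. For $s=1$, the requirement on $f$ in part (ii) is the one-sided Lipschitz condition in Assumption 4.1(i') of \citet{bc}. Part (iii) is a moment condition with the scale of $Y$ normalized. Nothing requires $f^+$ to be close to $f^-$.

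\subsection{The minimax risk}

Define
\begin{equation*}
R(N,T)\equiv\inf_{\tilde\tau}\ \sup_{P_1,\dots,P_N\in\mathbf P}E|\tilde\tau-\tau|~,
\end{equation*}
where the infimum is over all estimators. The following is the main result of the paper.

\begin{theorem}\label{thm:main}
There are constants $0<c<C$, depending only on $(s,M,\kappa)$, such that for all $N$ and $T$:
\begin{enumerate}[(a)]
\item If $T\ge\log N$, then
\begin{equation*}
c\,n^{-\beta}\exp\Big\{c\frac{(\log N)^{s+1}}{T^s}\Big\}\le R(N,T)\le C\,n^{-\beta}\exp\Big\{C\frac{(\log N)^{s+1}}{T^s}\Big\}~.
\end{equation*}
\item If $T\le\log N$, then $c\,e^{-CT}\le R(N,T)\le C\,e^{-cT}$.
\end{enumerate}
Whenever an upper bound is below the trivial bound $2$, it is attained by $\hat\tau$ for suitable $(q,b,L)$.
\end{theorem}

\begin{corollary}\label{cor}
Along any sequence of pairs $(N,T)$ with $N\to\infty$:
\begin{enumerate}[(a)]
\item $R(N,T)\to0$ if and only if $T\to\infty$.
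\item $R(N,T)=n^{-\beta+o(1)}$ if and only if $T/\log N\to\infty$.
\item $R(N,T)=O(n^{-\beta})$ if and only if $\liminf T/(\log N)^{1+1/s}>0$.
\end{enumerate}
\end{corollary}

In the distributions behind the lower bound, a group moves mass across the cut-off on many scales at once. The amounts moved on different scales are dependent, but the dependence that distinguishes the two priors shows only in tuples of $k$ or more members whose distances to the cut-off have a very small product. Such tuples are too rare to be informative. The dependence nevertheless moves $\tau$, because the effects of the many ways of distributing that product among $k$ members add up. The worst case has $k$ of order $(\log N)^{s+1}/T^s$.

\begin{remark}
Worst-case analyses of the RDD often condition on the running variables \citep{ak}. That would be very costly here. Let $d_i$ be the smallest non-negative $Z_{it}$ in group $i$, capped at one. Adding to $m_i$ a bump of height $cd_i^s$ on $[0,d_i)$ changes $\tau_i$ and leaves the conditional distribution of the data unchanged. Since $d_i$ is of order $1/T$, every estimator has worst-case conditional risk at least of order $T^{-s}$. This is $O(n^{-\beta})$ only if $T\gtrsim N^{1/(2s)}$. The improvement in Theorem \ref{thm:main} thus depends on averaging over the running variables, in the spirit of \citet{rr}.
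\end{remark}

\begin{remark}
If the groups are an i.i.d.\ sample from a larger population, the effect in that population differs from $\tau$ by $O_p(N^{-1/2})$. This is negligible relative to $n^{-\beta}$ when $T=o(N^{1/(2s)})$.
\end{remark}

\subsection{Results for large \emph{T}}

A researcher who knew $\pi_i$ and $m_i^\pm$ for every group could use the augmented inverse probability weighted score
\begin{equation}\label{eq:psi}
\psi_i(z,y)\equiv K_h(z)\Big[\tau_i+\frac{I^+(y-m_i^+)}{\pi_i}-\frac{I^-(y-m_i^-)}{1-\pi_i}\Big]~.
\end{equation}
Let $\zeta_i$ be $T^{-1}\sum_t\{\psi_i(X_{it})-\tau K_h(Z_{it})\}$ minus its mean, and let $\sigma^2\equiv\sum_i\var(\zeta_i)/(\sum_iw_i)^2$.

\begin{theorem}\label{thm:clt}
Let $N\to\infty$, with $T$ and $P_1,\dots,P_N$ allowed to vary with $N$. Let Assumption \ref{ass} hold, and let $\var(Y_{it}|Z_{it}=z)$ be uniformly bounded away from zero on $[-1,1]$. Suppose that
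\begin{equation}\label{eq:rates}
q\ge\kappa^{-2}\log n,\quad b\to0,\quad Lb^s=O(1),\quad\frac{Tb}{L+q}\to\infty,\quad nh\to\infty,\quad nh^{2s+1}\to0~.
\end{equation}
Then $\sigma^2$ is of exact order $1/(nh)$, and:
\begin{enumerate}[(a)]
\item $\hat\tau-\tau=\sum_i\zeta_i/\sum_iw_i+o_p(\sigma)$ and $(\hat\tau-\tau)/\sigma\overset{d}{\to}N(0,1)$.
\item If also $Th\to0$, then $\hat\sigma/\sigma\overset{P}{\to}1$. Hence $\hat\tau\pm z_{\alpha/2}\hat\sigma$ has limiting coverage $1-\alpha$, where $z_{\alpha/2}$ is the $(1-\frac\alpha2)$-quantile of $N(0,1)$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:rates} can be met whenever $T/(\log N)^{1+1/s}\to\infty$. Take $q=\lceil\kappa^{-2}\log n\rceil$, $b=(\log n)^{-1/s}$, and any $L$ for which $h$ satisfies the last two conditions, which are the usual ones for under-smoothing. The condition $Th\to0$ describes the case of interest, where most groups have no observation within the bandwidth. Because the distributions may vary with $N$, the conclusions hold uniformly.

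\begin{remark}
Robustness costs no first-order precision. Suppose that no group manipulates, and let $\bar m^\pm\equiv\sum_iw_im_i^\pm/\sum_iw_i$. The difference of the two pooled $K_h$-weighted means has score $2K_h(z)[I^+(y-\bar m^+)-I^-(y-\bar m^-)]$ in place of $\psi_i-\tau K_h$. The residual $y-m_i(z)$ enters both scores in the same way. To first order, and up to a common factor, the remaining variance in group $i$ is $2(m_i^+-\bar m^+)^2+2(m_i^--\bar m^-)^2$ for the pooled estimator and $(\tau_i-\tau)^2$ for $\hat\tau$. The second is never larger than the first.
\end{remark}

\subsection{Results for fixed \emph{T}}

By Theorem \ref{thm:main}(b), $\tau$ cannot be estimated uniformly consistently when $T$ is fixed. A different average of the $\tau_i$ can. Let
\begin{equation*}
\tau^\circ\equiv\frac{\sum_if_i^+f_i^-\tau_i}{\sum_if_i^+f_i^-}~,\qquad
\hat\tau^\circ\equiv\frac{\sum_i\{U_i(F^-,G^+)-U_i(F^+,G^-)\}}{\max\{\sum_iU_i(F^+,F^-),\kappa^2N\}}~.
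\end{equation*}
The weights $f_i^+f_i^-=w_i^2\pi_i(1-\pi_i)$ are those implicit in comparing two members of a group on opposite sides of the cut-off. If the effect is the same in all groups, then $\tau^\circ=\tau$.

\begin{theorem}\label{thm:pairs}
Let $T\ge2$. There are constants $0<c<C$, depending only on $(s,M,\kappa,T)$, such that for all $N\ge3$,
\begin{equation*}
c\,N^{-\beta}(\log N)^{1-\beta}\le\inf_{\tilde\tau}\ \sup_{P_1,\dots,P_N\in\mathbf P}E|\tilde\tau-\tau^\circ|\le C\,N^{-\beta}(\log N)^{1-\beta}~.
\end{equation*}
The upper bound is attained by $\hat\tau^\circ$ with $b=1$ and $L=\lceil\log_2(N\log N)/(2s+1)\rceil$.
\end{theorem}

For comparison, a within-group estimator that needs both members of a pair to lie within a bandwidth $h$ uses about $Nh^2$ pairs. Balancing its variance against a bias of order $h^s$ gives only $N^{-s/(2s+2)}$.

Finally, we return to testing. Let $\Delta\equiv(N^{-1}\sum_i(f_i^+-f_i^-)^2)^{1/2}$. The hypothesis $\Delta=0$ says that no group manipulates. Unlike continuity of the pooled density, it implies that the usual RDD estimand equals $\tau$. With $v=N^{-1/(4s+2)}$, let
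\begin{equation*}
S_N\equiv\frac1N\sum_i\operatorname{sign}(Z_{i1}Z_{i2})K_v(Z_{i1})K_v(Z_{i2})~.
\end{equation*}
For the uniform kernel this is a sign statistic. Among pairs close to the cut-off, it compares the number on the same side with the number on opposite sides.

\begin{theorem}\label{thm:test}
Let Assumption \ref{ass} hold, and fix $T\ge2$ and $\alpha\in(0,\frac13)$. There are positive constants $c,C_1,C_2$, not depending on $N$, such that:
\begin{enumerate}[(a)]
\item The test $I\{S_N>C_1N^{-\beta}\}$ rejects with probability at most $\alpha$ whenever $\Delta=0$, and at least $1-\alpha$ whenever $\Delta\ge C_2N^{-\beta/2}$.
\item Every level $\alpha$ test of $\Delta=0$ has power at most $2\alpha$ against some alternative with $\Delta\ge cN^{-\beta/2}$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

When manipulation operates at the level of observed groups, a discontinuous density need not end an RDD analysis. Two observations per group make such manipulation detectable in any direction and deliver a weighted effect at almost the usual rate. Of order $(\log N)^{1+1/s}$ observations per group are necessary and sufficient for the ATE at the cut-off to be estimable at the usual rate.

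These results concern rates. The constants in the exponents of Theorem \ref{thm:main} differ between the upper and lower bounds, those in the upper bounds deteriorate quickly as $\kappa$ decreases, and the estimator takes $s$ and $\kappa$ as known. We have not studied its performance in samples of moderate size.

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}-\arabic{equation}}

\section{Proof of the main results}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(s,M,\kappa)$ and the fixed kernel. They may change from line to line. The distributions $P_u$, the function $\chi$, the constant $c_0$, the priors $\Pi_\pm$, the mixtures $Q_\pm$ and the number $\gamma$ are defined in Appendix \ref{app:lower}.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bounds.} Let $\bar w\equiv N^{-1}\sum_iw_i\ge2\kappa$ and $\tilde w\equiv\max\{N^{-1}\sum_i\hat w_i,\kappa\}$. Then $|\tilde w-\bar w|\le|N^{-1}\sum_i(\hat w_i-w_i)|$, $|\tau|\le2$, and
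\begin{equation*}
\tilde w(\hat\tau-\tau)=N^{-1}\textstyle\sum_i(\hat\theta_i-w_i\tau_i)-\tau(\tilde w-\bar w)~.
\end{equation*}
By Lemma \ref{lem:group} and independence across groups, if $b\le b_0$ and $Tb\ge B(L+q+2)$, then
\begin{equation}\label{eq:risk}
E|\hat\tau-\tau|\le C\big\{h^s\exp(C_0Lb^s)+e^{-\kappa^2q}+(nh)^{-1/2}\big\}~.
\end{equation}

For part (a), use \eqref{eq:rule} and write $h_*\equiv n^{-1/(2s+1)}$, so that $h\in(h_*/2,h_*]$. Suppose first that $b\le b_0$. Then $n\ge2$ and $L+q+2\le C\log n$ with $C$ not depending on $B'$, so \eqref{eq:risk} applies when $B'$ is large enough. If $b=h_*$ then $L=0$, and otherwise $Lb^s\le C(\log n)^{s+1}/T^s$. Hence
\begin{equation}\label{eq:upper}
R(N,T)\le Cn^{-\beta}\exp\{C(\log n)^{s+1}/T^s\}~.
\end{equation}
If $b>b_0$, then either $n$ is bounded or $(\log n)^{s+1}/T^s\ge c\log n$. In both cases the right side of \eqref{eq:upper} is at least $2$ for large $C$, so the estimator $0$ gives \eqref{eq:upper}. Finally, $(\log T)^{s+1}/T^s$ is bounded, so $\log n$ may be replaced by $\log N$ after enlarging $C$.

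For part (b), fix a constant $b\le b_0$ with $C_0b^s\le(s\log2)/2$, and let $q=L=\lfloor bT/(4B)\rfloor$. The claim is trivial for $T<4B/b$. For larger $T$, \eqref{eq:risk} applies. Its three terms are at most $2^{-sL/2}$, $e^{-\kappa^2L}$ and $C(2^L/N)^{1/2}$. Since $L\le T/4$ and $N\ge e^T$, each is at most $Ce^{-cT}$.

\emph{Lower bounds.} First compare $P_1=\dots=P_N=P_0$ with $P_1=\dots=P_N=P_u$, where $u=c_0h_*^s\chi(\cdot/h_*)$. The $\chi^2$-divergence for one observation is $\frac32\int u^2\le1/(5n)$, and the two values of $\tau$ differ by at least $c_0n^{-\beta}$. Lemma \ref{lem:two} gives
\begin{equation}\label{eq:classical}
R(N,T)\ge cn^{-\beta}\quad\text{for all } N,T~.
\end{equation}

Next, let $P_i=P_{u_i}$, where $u_1,\dots,u_N$ are i.i.d.\ from $\Pi_+$ or i.i.d.\ from $\Pi_-$. Then $w_i=1$, so $\tau$ is the average of the i.i.d.\ variables $\tau_i=\sum_{r\ge1}u_i(0)^r\in[-\frac13,\frac13]$. By Lemma \ref{lem:prior}(a), its two prior means differ by at least $\gamma$. By Chebyshev's inequality, $\tau$ is within $\gamma/4$ of its prior mean with probability at least $1-16/(9N\gamma^2)$. Lemma \ref{lem:two} therefore gives
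\begin{equation}\label{eq:fuzzy}
R(N,T)\ge\gamma/16\quad\text{if}\quad\chi^2(Q_+,Q_-)\le1/(5N)\ \text{ and }\ N\gamma^2\ge15~.
\end{equation}

For part (a), let $L$ and $c_1$ be as in Lemma \ref{lem:calib}, and note that $L\le\log N\le T$. Let $N_0$ be a large constant, so that $L\ge\max\{2,c\log N\}$ for $N\ge N_0$. Put $j\equiv\lfloor c_1L^{s+1}/(eT^s)\rfloor$. If $N<N_0$ or $j=0$, then $(\log N)^{s+1}/T^s$ is bounded and \eqref{eq:classical} suffices. Otherwise take $k=j+1\le1+L/e\le L$. Lemma \ref{lem:calib} and $j!\le j^j$ give $\chi^2(Q_+,Q_-)\le1/(5N)$ and
\begin{equation*}
\gamma^{2s+1}\ge c_1n^{-s}e^j~,\qquad\text{where } j\ge c(\log N)^{s+1}/T^s~.
\end{equation*}
Moreover, $j\ge1$ forces $T\le(\log N)^{1+1/s}$. Since $\beta<\frac12$, it follows that $N\gamma^2\ge cN(NT)^{-2\beta}\ge15$ when $N_0$ is large. Now \eqref{eq:fuzzy} gives the claim.

For part (b), take $k=T+1$, $L=0$ and $b=1$. By Lemma \ref{lem:prior}, $Q_+=Q_-$ and $\gamma=(c_0/2)^{T+1}$. If $N\gamma^2\ge15$, use \eqref{eq:fuzzy}. Otherwise $n\le15T\gamma^{-2}$, and \eqref{eq:classical} gives $R(N,T)\ge ce^{-CT}$. $\blacksquare$

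\subsection{Proof of Corollary \ref{cor}}

Observations can be discarded, so $R(N,T)$ is non-increasing in $T$. Part (a) follows from this and Theorem \ref{thm:main}(b). Sufficiency in (b) and (c) follows from Theorem \ref{thm:main}(a). If $T\le a\log N$ along a subsequence for some $a\ge1$, then along it $n=N^{1+o(1)}$ and $R(N,T)\ge R(N,\lceil a\log N\rceil)\ge N^{-\beta+ca^{-s}+o(1)}$. This proves necessity in (b). It also shows that $R(N,T)=O(n^{-\beta})$ forces $T\ge\log N$ eventually, so necessity in (c) follows from Theorem \ref{thm:main}(a). $\blacksquare$

\subsection{Proof of Theorem \ref{thm:clt}}

Here constants may also depend on the lower bound for the conditional variance. Each variable $\psi_i(X_{it})-\tau K_h(Z_{it})$ has second moment at most $C/h$ and fourth moment at most $C/h^3$. Conditioning on $Z_{it}$ shows that its variance is at least $c/h$. Hence $\sigma^2$ is of exact order $1/(nh)$. The Lyapunov ratio of these $n$ independent variables is $O(1/(nh))$, so $\sum_i\zeta_i/(\sigma\sum_iw_i)\overset{d}{\to}N(0,1)$.

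By \eqref{eq:rates}, Lemma \ref{lem:group} eventually applies. It gives
\begin{equation*}
\hat\theta_i-\tau\hat w_i=\zeta_i+\varepsilon_i+\mu_i~,\qquad E\varepsilon_i=0~,\quad E\varepsilon_i^2=o\Big(\frac1{Th}\Big)~,\quad\mu_i=w_i(\tau_i-\tau)+O\Big(h^s+\frac1n\Big)~,
\end{equation*}
uniformly in $i$, where $\mu_i$ is non-random. The $\varepsilon_i$ are independent and $\sum_iw_i(\tau_i-\tau)=0$, so $N^{-1}\sum_i(\varepsilon_i+\mu_i)=o_p(\sigma)$. Also $\sum_i\hat w_i/\sum_iw_i\overset{P}{\to}1$, so the denominator of $\hat\tau$ equals $\sum_i\hat w_i$ with probability tending to one. Part (a) follows.

For part (b), $\hat\theta_i-\hat\tau\hat w_i-\zeta_i=\varepsilon_i+\mu_i-(\hat\tau-\tau)\hat w_i$. When $Th\to0$, we have $\mu_i^2=o(1/(Th))$ and $E\hat w_i^2=O(1/(Th))$. The sum of squares of these differences is therefore $o_p(N/(Th))$. Next, $E\zeta_i^4\le C(Th)^{-3}$ and $\sum_iE\zeta_i^2\ge cN/(Th)$, so the variance of $\sum_i\zeta_i^2/\sum_iE\zeta_i^2$ is $O(1/(nh))$. The triangle inequality in $\mathbf R^N$ now gives $\hat\sigma/\sigma\overset{P}{\to}1$. $\blacksquare$

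\subsection{Proof of Theorem \ref{thm:pairs}}

Here and in the next proof, constants may depend on $T$. The three statistics in $\hat\tau^\circ$ estimate $f_i^-f_i^+m_i^+$, $f_i^+f_i^-m_i^-$ and $f_i^+f_i^-$. By Lemma \ref{lem:kernel}, each has bias at most $C\sum_{l+l'>L}2^{-s(l+l')}\le CL2^{-sL}$. By Jensen's inequality and Lemmas \ref{lem:bessel} and \ref{lem:kernel}, each has second moment at most $C\sum_{l+l'\le L}2^{l+l'}\le CL2^L$. Since $f_i^+f_i^-\ge\kappa^2$, the argument leading to \eqref{eq:risk} gives
\begin{equation*}
E|\hat\tau^\circ-\tau^\circ|\le C\{L2^{-sL}+(L2^L/N)^{1/2}\}\le CN^{-\beta}(\log N)^{1-\beta}~.
\end{equation*}

For the lower bound, bounded $N$ is covered by the proof of \eqref{eq:classical}, in which $\tau^\circ=\tau$. For large $N$, apply Lemma \ref{lem:calib} with $k=2$ to obtain $\gamma\ge cN^{-\beta}(\log N)^{1-\beta}$. When $P_i=P_{u_i}$,
\begin{equation*}
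\tau^\circ=\frac{\sum_i\{u_i(0)+u_i(0)^2\}}{\sum_i\{1-u_i(0)^2\}}~.
\end{equation*}
By Lemma \ref{lem:prior}(a), $u(0)$ has the same mean under the two priors. That mean is zero, because $u_{\omega,\varphi}(0)$ integrates to zero in $\varphi$. By the same lemma, the second moments $v_\pm\in[0,\frac1{16}]$ satisfy $v_+-v_-=\gamma$. So $t_\pm\equiv v_\pm/(1-v_\pm)$ satisfy $t_+-t_-\ge\gamma$. By Chebyshev's inequality, $|\tau^\circ-t_\pm|\le CN^{-1/2}\le\gamma/4$ with prior probability at least $7/8$. Lemma \ref{lem:two} completes the proof. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:test}}

By \eqref{eq:kbias}, $ES_N=N^{-1}\sum_i(f_i^+-f_i^-+O(v^s))^2$. Since $v^{2s}=N^{-\beta}$, it follows that $\Delta^2/2-CN^{-\beta}\le ES_N\le2\Delta^2+CN^{-\beta}$. Also $\var(S_N)\le C/(Nv^2)=CN^{-2\beta}$. Chebyshev's inequality gives part (a).

For part (b), let $u_i=\pm c_0b^s\chi(\cdot/b)$ with independent fair signs and $b\in(0,1]$, so that $\Delta=c_0b^s$. Let $a\equiv\frac32\int u_i^2\le b^{2s+1}$. The $\chi^2$-divergence of the resulting law of one group from $P_0^T$ is $\frac12\{(1+a)^T+(1-a)^T\}-1\le2^Tb^{4s+2}$. For the whole sample it is at most $\exp(2^TNb^{4s+2})-1$. If $b$ is a small enough multiple of $N^{-1/(4s+2)}$, the total variation distance is at most $\alpha$. The average power of any level $\alpha$ test is then at most $2\alpha$. $\blacksquare$

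\section{Auxiliary results}

For a vector $\mathbf l$ of non-negative integers, $|\mathbf l|$ denotes the sum of its entries. The number of such vectors with $k\ge1$ entries and sum $p$ is $\nu_k(p)\equiv\binom{p+k-1}{k-1}$. We set $\nu_0(p)\equiv I\{p=0\}$.

\subsection{Lemmas for the upper bounds}

\begin{lemma}\label{lem:bessel}
Say that a sequence $(\xi_l)_{l\ge0}$ in $L^2(\mu)$ is dominated by $(v_l)$ if $\|\sum_la_l\xi_l\|^2\le\sum_lv_la_l^2$ for all finitely supported $(a_l)$.
\begin{enumerate}[(a)]
\item If $|\int\xi_l\xi_{l'}d\mu|\le(v_lv_{l'})^{1/2}2^{-|l-l'|/2}$ for all $l,l'$, then $(\xi_l)$ is dominated by $(6v_l)$.
\item If $\xi^1,\dots,\xi^r$ are each dominated by $(v_l)$, then for finitely supported $a(\cdot)$,
\begin{equation*}
\int\Big(\sum_{\mathbf l}a(\mathbf l)\prod_{j\le r}\xi^j_{l_j}(x_j)\Big)^2d\mu^r\le\sum_{\mathbf l}a(\mathbf l)^2\prod_{j\le r}v_{l_j}~.
\end{equation*}
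\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $2|a_la_{l'}|(v_lv_{l'})^{1/2}\le v_la_l^2+v_{l'}a_{l'}^2$ and $\sum_{d\in\mathbf Z}2^{-|d|/2}<6$. For (b), integrate over $x_1$ with the other variables fixed, apply the definition, and proceed by induction on $r$.
\end{proof}

The next lemma controls \eqref{eq:U} uniformly in its order $k$. We drop the group index.

\begin{lemma}\label{lem:U}
Let $\eta\in(0,\frac14)$, $0<\delta\le\eta(2^s-1)$ and $V\ge1$. Suppose that each of $\xi^1,\dots,\xi^k$ is dominated by $(V2^l)$ in $L^2(P)$ and satisfies
\begin{equation*}
|E\xi_0^j|\le1-3\eta~,\qquad|E\xi^j_l|\le\delta2^{-sl}\ \text{ for } l\ge1~.
\end{equation*}
Suppose also that $\epsilon\equiv V(L+k)/(\eta^2T)\le\frac12$. Let $U\equiv U(\xi^1,\dots,\xi^k)$, $a_j\equiv\sum_{l\ge0}E\xi_l^j$ and $S^j\equiv\sum_{l\le L}\xi_l^j$. Then, with $C$ depending only on $(s,\eta)$:
\begin{enumerate}[(a)]
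\item $|EU-\prod_ja_j|\le C(1-\eta)^k\delta2^{-sL}e^{\delta L/\eta}$.
\item $U-EU=T^{-1}\sum_t\sum_j\big(\prod_{j'\ne j}a_{j'}\big)\{S^j(X_t)-ES^j\}+\varepsilon$, where
\begin{equation*}
E\varepsilon^2\le C(1-\eta)^{2k}(\delta^2+\epsilon)V2^L/T~.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions and the inequality $\sum_{l\ge1}e^{-xl}\le1/x$ imply
\begin{equation}\label{eq:sums}
\sum_{l\ge0}|E\xi^j_l|\le1-2\eta~,\qquad\sum_{l\ge0}|E\xi^j_l|2^{sl}e^{-\delta l/\eta}\le1-2\eta~.
\end{equation}
We also use that $k^2(1-2\eta)^{k-2}\le C(1-\eta)^k$.

For part (a), $\prod_ja_j-EU$ is the sum of $\prod_jE\xi^j_{l_j}$ over $|\mathbf l|>L$. Classify each such $\mathbf l$ by the first $j$ with $l_1+\dots+l_j>L$. Given $l_1,\dots,l_{j-1}$ with sum $p\le L$,
\begin{equation*}
\sum_{l_j>L-p}|E\xi^j_{l_j}|\le\frac{\delta2^{-s(L-p)}}{2^s-1}\le\frac{\delta2^{-sL}e^{\delta L/\eta}}{2^s-1}\,2^{sp}e^{-\delta p/\eta}~.
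\end{equation*}
Sum over the earlier indices with the second bound in \eqref{eq:sums}, and over the later indices with the first. Adding over $j$ gives at most $k(1-2\eta)^{k-1}\delta2^{-sL}e^{\delta L/\eta}/(2^s-1)$.

For part (b), let $\Psi\equiv\sum_{|\mathbf l|\le L}\prod_j\xi^j_{l_j}(x_j)$. For $J\subseteq\{1,\dots,k\}$ with $r\ge1$ elements, let $\Psi_J$ be obtained by integrating out the variables not in $J$. It is a linear combination of products $\prod_{j\in J}\xi^j_{l_j}(x_j)$ with $\sum_{j\in J}l_j\le L$. By \eqref{eq:sums}, its coefficients are at most $(1-2\eta)^{k-r}$ in absolute value. Lemma \ref{lem:bessel}(b) then gives
\begin{equation*}
E\Psi_J^2\le(1-2\eta)^{2(k-r)}V^r2^{L+1}\nu_r(L)~.
\end{equation*}
The Hoeffding decomposition \citep[Chapters 11--12]{vdv} writes $U-EU=\sum_{r=1}^kU^{(r)}$ with uncorrelated terms. Here $E(U^{(r)})^2$ is $\binom kr^2/\binom Tr$ times the second moment of the $r$th canonical projection of the symmetrized kernel. That projection is an orthogonal projection of an average of functions $\Psi_J$ with permuted arguments, so its second moment is at most $\max_{|J|=r}E\Psi_J^2$. By the binomial theorem and $L+k\le T$,
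\begin{equation*}
\binom kr(1-2\eta)^{k-r}\le\frac{(1-\eta)^k}{\eta^r}~,\qquad
\frac{\nu_r(L)}{\binom Tr}=\frac rT\prod_{j=1}^{r-1}\frac{L+r-j}{T-j}\le\frac rT\Big(\frac{L+k}T\Big)^{r-1}~.
\end{equation*}
Therefore $E(U^{(r)})^2\le2\eta^{-2}(1-\eta)^{2k}r\epsilon^{r-1}V2^L/T$. Since $\sum_{r\ge2}r\epsilon^{r-1}\le6\epsilon$, the terms with $r\ge2$ can be absorbed in $\varepsilon$.

Finally, $U^{(1)}=T^{-1}\sum_t\sum_j\{\Psi_{\{j\}}(X_t)-E\Psi\}$. For $l\le L$, the coefficient of $\xi^j_l$ in $\Psi_{\{j\}}$ differs from $\prod_{j'\ne j}a_{j'}$ only by terms in which some $l_{j'}\ge1$. The difference is thus at most $(k-1)(1-2\eta)^{k-2}\delta/(2^s-1)$. By domination, replacing all these coefficients changes $\sum_j\Psi_{\{j\}}$ by at most $C(1-\eta)^k\delta(V2^L)^{1/2}$ in $L^2(P)$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $P\in\mathbf P$ and $b\in(0,1]$. Let $\xi$ be one of $W$, $F^\pm$, $G^\pm$, $H^\pm$, and let $a$ be the corresponding one of $w$, $f^\pm$, $f^\pm m^\pm$, $1-\kappa f^\pm$. Then $\sum_lE\xi_l=a$, $|E\xi_0-a|\le Cb^s$, and $|E\xi_l|\le Cb^s2^{-sl}$ for $l\ge1$. Moreover, $\xi$ is dominated by $(C2^l/b)$ in $L^2(P)$.
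\end{lemma}

\begin{proof}
By Assumption \ref{ass}(ii), both $f(\pm x)$ and $f(\pm x)m(\pm x)$ are within $Cx^s$ of polynomials of degree less than $s$. The moment conditions on $K$ then give, for $v\in(0,1]$,
\begin{equation}\label{eq:kbias}
|E[I^\pm K_v(Z)]-f^\pm|+|E[YI^\pm K_v(Z)]-f^\pm m^\pm|\le Cv^s~.
\end{equation}
The claims about expectations follow. Next, $|D_l|\le C2^l/b$, and $D_l$ vanishes unless $|z|\le\min\{b,b2^{1-l}\}$. So $E[(1+Y^2)|D_lD_{l'}|]\le C2^{\min\{l,l'\}}/b$, and Lemma \ref{lem:bessel}(a) applies to $W$, $F^\pm$ and $G^\pm$. The constant term in $H_0^\pm$ only changes $C$, because $b\le1$.
\end{proof}

\begin{lemma}\label{lem:group}
There are constants $b_0\in(0,1)$, $B\ge1$ and $C_0$ such that, if $P_i\in\mathbf P$, $b\le b_0$ and $Tb\ge B(L+q+2)$, then:
\begin{enumerate}[(a)]
\item $|E\hat\theta_i-w_i\tau_i|\le Ch^s\exp(C_0Lb^s)+Ce^{-\kappa^2q}$ and $|E\hat w_i-w_i|\le Ch^s$.
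\item $\hat\theta_i-E\hat\theta_i=T^{-1}\sum_t\{\psi_i(X_{it})-E\psi_i\}+\varepsilon_i$, where
\begin{equation*}
E\varepsilon_i^2\le\frac C{Th}\Big(b^{2s}+\frac{L+q+2}{Tb}+e^{-\kappa^2q}\Big)~.
\end{equation*}
\item $\var(\hat\theta_i)+\var(\hat w_i)\le C/(Th)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\kappa^2/4$. The numbers $\kappa w_i/4$, $\kappa f_i^\pm m_i^\pm/4$ and $p_\pm\equiv1-\kappa f_i^\pm\ge0$ are all at most $1-4\eta$ in absolute value. By Lemma \ref{lem:kernel}, if $b_0$ is small and $B$ is large, then Lemma \ref{lem:U} applies to any list of at most $q+2$ of the sequences $\kappa W/4$, $\kappa G^\pm/4$ and $H^\pm$, with $\delta=Cb^s$ and $V=C/b$. Undoing the scaling of $W$ and $G^\pm$ multiplies each statistic by the fixed number $(4/\kappa)^2$. The factors $(1-\eta)^k$ are summable, so the errors in Lemma \ref{lem:U} can be added over $k\le q$, using the triangle inequality in $L^2$ for the remainders.

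Part (a) now follows from $\kappa\sum_{k\le q}w_if_i^\pm m_i^\pm p_\pm^k=w_im_i^\pm(1-p_\pm^{q+1})$, the bound $p_\pm\le e^{-\kappa^2}$, and \eqref{eq:kbias}.

For part (b), the partial sums up to level $L$ of $W$, $G^\pm$ and $H^\pm$ are $K_h$, $yI^\pm K_h$ and $1-\kappa I^\pm K_h$. The linear term of $\hat\theta_i^\pm$ is therefore the centered sample mean of
\begin{equation*}
\kappa K_h(z)\sum_{k=0}^q\big\{f_i^\pm m_i^\pm p_\pm^k+w_ip_\pm^kyI^\pm-\kappa kw_if_i^\pm m_i^\pm p_\pm^{k-1}I^\pm\big\}~.
\end{equation*}
With $q=\infty$ this equals $K_h(z)\{m_i^\pm+I^\pm(y-m_i^\pm)w_i/f_i^\pm\}$, and the difference between the two signs is \eqref{eq:psi}. The terms with $k>q$ have total $L^2$ norm at most $Ch^{-1/2}e^{-\kappa^2q/2}$. This proves (b). Part (c) follows from (b) and $E\psi_i^2+EK_h^2\le C/h$.
\end{proof}

\subsection{Lemmas for the lower bounds}\label{app:lower}

Under $P_0$, let $Z$ be uniform on $[-1,1]$ and let $Y$ be an independent fair sign. For $u:[0,1]\to[-\frac14,\frac14]$, let $P_u$ have density
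\begin{equation*}
1+u(|z|)\,\iota(z,y)~,\qquad\iota(z,y)\equiv I^-+(y-1)I^+~,
\end{equation*}
with respect to $P_0$. Under $P_0$ and conditionally on $|Z|$, the variable $\iota(Z,Y)$ has mean $0$ and second moment $\frac32$. Under $P_u$, for $x\in(0,1]$,
\begin{equation*}
f(\pm x)=\frac{1\mp u(x)}2~,\qquad m(x)=\frac{u(x)}{1-u(x)}~,\qquad m(-x)=0~.
\end{equation*}
Hence $P_u\in\mathbf P$ whenever $|u(x)-u(0)|\le x^s/4$. In that case $w=1$, and the effect in the group is $u(0)/(1-u(0))$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $c_0\equiv2^{-s}(1-2^{-s})/4\le\frac1{16}$. For $b\in(0,1]$ and $(\omega,\varphi)\in[0,2\pi)^2$, define
\begin{equation*}
u_{\omega,\varphi}(x)\equiv c_0\sum_{l\ge0}(b2^{-l})^s\cos(l\omega+\varphi)\,\chi(2^lx/b)~.
\end{equation*}
Then $|u_{\omega,\varphi}|\le\frac14$. Only terms with $b2^{-l}<2x$ contribute to $u_{\omega,\varphi}(x)-u_{\omega,\varphi}(0)$, so this difference is at most $c_0(2x)^s/(1-2^{-s})=x^s/4$ in absolute value. Thus $P_u\in\mathbf P$ for $u=u_{\omega,\varphi}$, and likewise for $u=\pm c_0b^s\chi(\cdot/b)$.

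Given integers $k\ge1$ and $L\ge0$, define priors $\Pi_\pm$ as follows. With probability $\frac12$, $u=0$. Otherwise $u=u_{\omega,\varphi}$, where $(\omega,\varphi)$ has density $1\pm\cos(L\omega+k\varphi)$ with respect to the uniform distribution. Let $Q_\pm\equiv\int P_u^T\,d\Pi_\pm(u)$ be the resulting law of one group, and put
\begin{equation*}
\rho\equiv2^{-(2s+1)}~,\qquad\lambda\equiv Tb^{2s+1}~,\qquad\gamma\equiv(c_0b^s/2)^k2^{-sL}\nu_k(L)~.
\end{equation*}

\begin{lemma}\label{lem:prior}
The following hold.
\begin{enumerate}[(a)]
\item The difference $\int u(0)^rd\Pi_+-\int u(0)^rd\Pi_-$ is non-negative for every integer $r\ge1$. It equals $0$ for $r<k$ and $\gamma$ for $r=k$.
\item If $k>T$, then $Q_+=Q_-$. If $k\le L$ and $\lambda\le k^2/L$, then, with $C_s\equiv2/(1-2^{-4s})$,
\begin{equation}\label{eq:chi}
\chi^2(Q_+,Q_-)\le C_s\,e^{2k}\rho^L\lambda^k\nu_k(L)/k!~.
\end{equation}
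\end{enumerate}
\end{lemma}

\begin{proof}
For a function $A$ of $u$, write $\langle A\rangle\equiv\int A\,d\Pi_+-\int A\,d\Pi_-$. This is the uniform average of $\cos(L\omega+k\varphi)A(u_{\omega,\varphi})$. Writing cosines as complex exponentials shows that the uniform average of $\cos(L\omega+k\varphi)\prod_{j\le r}\cos(l_j\omega+\varphi)$ is
\begin{equation*}
a(\mathbf l)\equiv2^{-r}\,\#\Big\{\varsigma\in\{-1,1\}^r:\ \sum_j\varsigma_j=k,\ \sum_j\varsigma_jl_j=L\Big\}\in[0,1]~.
\end{equation*}
Consequently,
\begin{equation}\label{eq:moment}
\Big\langle\prod_{j\le r}u(x_j)\Big\rangle=(c_0b^s)^r\sum_{\mathbf l}2^{-s|\mathbf l|}a(\mathbf l)\prod_{j\le r}\chi(2^{l_j}x_j/b)~,
\end{equation}
where the series converges uniformly. We have $a(\mathbf l)=0$ for $r<k$, and $a(\mathbf l)=2^{-k}I\{|\mathbf l|=L\}$ for $r=k$. Setting every $x_j=0$ proves (a).

For (b), the densities of $Q_+$ and $Q_-$ with respect to $P_0^T$ are at least $\frac12$, and their difference is $\Gamma\equiv\langle\prod_t\{1+u(|Z_t|)\iota(X_t)\}\rangle$. So $\chi^2(Q_+,Q_-)\le2E_0\Gamma^2$. Expand the product over subsets of $\{1,\dots,T\}$. Terms from different subsets are orthogonal under $P_0^T$, which gives
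\begin{equation*}
E_0\Gamma^2=\sum_{r=1}^T\binom Tr\Big(\frac32\Big)^r\int_{[0,1]^r}\Big\langle\prod_{j\le r}u(x_j)\Big\rangle^2dx~.
\end{equation*}
This vanishes if $k>T$. The functions $\chi(2^l\cdot/b)$ have inner products at most $b2^{-\max\{l,l'\}}$ in $L^2[0,1]$, so they are dominated by $(6b2^{-l})$. Apply Lemma \ref{lem:bessel}(b) to the partial sums of \eqref{eq:moment}, and use $9c_0^2\le1$ and $a(\mathbf l)^2\le a(\mathbf l)$. Then
\begin{equation*}
E_0\Gamma^2\le\sum_{r\ge1}\frac{\lambda^r}{r!}\sum_{\mathbf l}\rho^{|\mathbf l|}a(\mathbf l)
=\sum_{d\ge0}\frac{(\lambda/2)^{k+2d}}{(k+d)!\,d!}\sum_{p\ge0}\rho^{L+2p}\nu_{k+d}(L+p)\,\nu_d(p)~.
\end{equation*}
In the last expression, $d$ is the number of negative signs in $\varsigma$, so that $r=k+2d$, and $p$ is the sum of the $l_j$ that carry them.

Every vector with sum $L+p$ is the sum of a vector with sum $L$ and one with sum $p$, so $\nu_j(L+p)\le\nu_j(L)\nu_j(p)$. Also $\nu_j(p)\le2^{j+p}$. The sum over $p$ is thus at most $2^{k+2d}\rho^L\nu_{k+d}(L)/(1-4\rho^2)$, where $4\rho^2=2^{-4s}$. For $j\ge k$ we have $\nu_{j+1}(L)/\nu_j(L)=1+L/j\le2L/k$, and $(k+d)!\ge k!\,k^d$. Therefore
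\begin{equation*}
2E_0\Gamma^2\le C_s\frac{\rho^L\lambda^k\nu_k(L)}{k!}\sum_{d\ge0}\frac{(2\lambda^2L/k^2)^d}{d!}~.
\end{equation*}
Since $2\lambda^2L/k^2\le2k^2/L\le2k$, this proves \eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{lem:calib}
There is $c_1\in(0,1]$, depending only on $s$, with the following property. Let $L=\lfloor(\log_2N)/(2s+2)\rfloor$ and $1\le k\le\min\{L,T\}$. Then $b\in(0,1]$ can be chosen so that
\begin{equation*}
\chi^2(Q_+,Q_-)\le\frac1{5N}\qquad\text{and}\qquad\gamma^{2s+1}\ge\frac{c_1}{n^s}\cdot\frac{(c_1L^{s+1}/T^s)^{k-1}}{(k-1)!}~.
\end{equation*}
\end{lemma}

\begin{proof}
Note that $\nu_k(L)\ge L^{k-1}/(k-1)!$. At $\lambda=k^2/L$, the right side of \eqref{eq:chi} is therefore at least $\rho^L/L\ge2^{-(2s+2)L}\ge1/N$. So it equals $1/(5N)$ at some $\lambda\in(0,k^2/L]$. This $\lambda$ is at most $k\le T$, so it corresponds to some $b\le1$. For this choice,
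\begin{equation*}
\gamma^{2s+1}=\Big(\frac{c_0}2\Big)^{k(2s+1)}\frac{(\lambda^k\rho^L)^s}{T^{ks}}\nu_k(L)^{2s+1}
=\Big(\frac{c_0}2\Big)^{k(2s+1)}\Big(\frac{k!}{5C_se^{2k}NT^k}\Big)^s\nu_k(L)^{s+1}~.
\end{equation*}
The claim follows from $k!\ge(k-1)!$ and the lower bound on $\nu_k(L)$.
\end{proof}

The last lemma is a form of the standard method of two fuzzy hypotheses \citep[Section 2.7.4]{tsy}.

\begin{lemma}\label{lem:two}
Consider two priors under which the data have laws $A_+^J$ and $A_-^J$, with $\chi^2(A_+,A_-)\le1/(5J)$. Suppose that under the respective priors a parameter is within $\gamma/4$ of $t_+$ or $t_-$ with probability at least $7/8$, where $t_+-t_-\ge\gamma>0$. Then every estimator of the parameter has worst-case mean absolute error at least $\gamma/16$.
\end{lemma}

\begin{proof}
The total variation distance between the two laws is at most $\frac12(e^{1/5}-1)^{1/2}<\frac14$. Under one of the priors, the estimator therefore falls on the wrong side of $(t_++t_-)/2$ with probability at least $3/8$. Under that prior its error is at least $\gamma/4$ with probability at least $1/4$.
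\end{proof}

\section{Computational details}\label{app:comp}

For a sequence $\xi$ and a formal variable $v$, let $\xi(x;v)\equiv\sum_{l\le L}\xi_l(x)v^l$. Consider the polynomial
\begin{equation*}
\prod_{t=1}^T\big\{1+y_1W(X_{it};v)+y_2G^\pm(X_{it};v)+y_3H^\pm(X_{it};v)\big\}~.
\end{equation*}
The statistic with $k$ copies of $H^\pm$ in Step 1 is $k!\,(T-k-2)!/T!$ times the sum over $l\le L$ of the coefficients of $y_1y_2y_3^kv^l$. Multiplying in one factor at a time and discarding higher powers yields all of these statistics in $O(T(q+1)(L+1)^2)$ arithmetic operations per group.

\end{document}
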